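# DISCRETIZED OPTIMAL CONTROL OF $H^2$-REGULAR ELLIPTIC SYSTEMS WITH POINTWISE CONVEX CONTROL CONSTRAINTS IN POLYLOGARITHMIC PARALLEL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic control of an $H^2$-regular elliptic system is considered, with control values restricted to an arbitrary compact convex set. The space dimension and the number of components are arbitrary but fixed. On a quasi-uniform mesh with $N$ nodes, a deterministic algorithm solves the finite element problem to accuracy $\varepsilon$ in parallel time $(\log N)^{O(1)}\log(1/\varepsilon)$, with $N$ times as many operations. Exact arithmetic and projection onto the constraint set have unit cost. The bounds are uniform in the control cost $\alpha\in[0,1]$, and require neither strict complementarity nor a good initial guess. They follow from a theorem on discrete Sobolev energies of any integer order with arbitrary convex nodal terms. The exponent of the logarithm is very large.

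*Key words and phrases.* optimal control, elliptic systems, convex constraints, multilevel method, parallel complexity.

## 1. Introduction

Kunisch and Lu [11] proved local superlinear convergence of a semismooth Newton method for elliptic systems with a Euclidean norm constraint on the control. In their experiments the region of convergence shrinks with the control cost $\alpha$, and they use continuation in $\alpha$, without a bound on its cost. This leaves a basic question: how much harder than a linear elliptic equation is the constrained problem, if no good initial guess is known and $\alpha$ may be arbitrarily small? We show that the difference is at most polylogarithmic, both in work and in the number of sequential steps.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Let $\Lambda$ be a second order system in divergence form with $m$ components and Lipschitz coefficients. Its bilinear form $a$ is assumed coercive on $H_0^1(\Omega)^m$, but need not be symmetric. Let $K\subset\mathbb R^m$ be nonempty, compact and convex, let $y_d,f\in L^2(\Omega)^m$, and let $0\le\alpha\le1$.

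**Problem 1.1.**
$$\min J(u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad \Lambda y=u+f,\quad y|_{\partial\Omega}=0,\quad u(x)\in K\ \text{a.e.}$$

Take a quasi-uniform triangulation, of mesh size $h$, of a polyhedron $\Omega_h\subset\Omega$ with $|\Omega\setminus\Omega_h|\le Ch$. Denote its nodes by $X$, and the piecewise linear functions vanishing on $\partial\Omega_h$ by $V_h$. With $\omega_x$ the integral of the hat function at $x$, put $(v,w)_h=\sum_x\omega_xv(x)\cdot w(x)$. We assume that $w=\Lambda^{-T}r$ and its Galerkin approximation $w_h\in V_h$ satisfy
$$\|w\|_{H^2}\le C\|r\|,\qquad \|w-w_h\|\le Ch^2\|r\|\qquad\text{for all }r\in L^2(\Omega)^m. \tag{1.1}$$
For polyhedra, and for smooth convex domains with inscribed meshes, the second estimate is a standard consequence of the first [2].

**Problem 1.2.** Minimize
$$J_h(u)=\tfrac12\|y\|_h^2-(y,y_d)+\tfrac12\|y_d\|^2+\tfrac\alpha2\|u\|_h^2$$
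over $u:X\to K$, where $y\in V_h$ solves $a(y,\phi)=(u,\phi)_h+(f,\phi)$ for all $\phi\in V_h$.

The mesh, the stiffness matrix and the load vectors are the input. An *operation* is an arithmetic operation, square root or comparison on real numbers, or a projection onto $K$. *Work* is the number of operations. *Parallel time* is the number of rounds when independent operations are performed simultaneously.

**Theorem 1.3.** *Under the assumptions above there are $\nu=\nu(n,m)$ and a deterministic algorithm with the following property. For $h\le h_0$ and $0<\varepsilon\le\frac12$ it computes $u:X\to K$ with $J_h(u)\le\min J_h+\varepsilon$ in*
$$\text{parallel time }\ C\log^\nu\tfrac1h\,\log\tfrac1\varepsilon\qquad\text{and work }\ Ch^{-n}\log^\nu\tfrac1h\,\log\tfrac1\varepsilon .$$
*The piecewise linear interpolant of $u$, extended to $\Omega$ by a point of $K$, is admissible for Problem 1.1 and satisfies $J(u)\le\min J+\varepsilon+Ch$. The constants are independent of $\alpha\in[0,1]$. They depend on $y_d$, $f$ and $K$ only through a bound for $\|y_d\|+\|f\|+\max_K|\cdot|$.*

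With $h\approx\varepsilon$, the continuous problem is thus solved to accuracy $O(\varepsilon)$ in parallel time polylogarithmic in $1/\varepsilon$. The more general result behind this is Theorem 4.5.

For semismooth Newton methods, superlinear convergence [8] and mesh independence [9] are local results. Globalizations are analysed in [10, 16], without a step count polylogarithmic in $1/\alpha$. The standard bound for accelerated gradient methods is $O(\alpha^{-1/2}\log\frac1\varepsilon)$ elliptic solves.

Multigrid methods have global polylogarithmic rates for scalar second order obstacle problems in the plane [1, 7, 15]. In three dimensions the constants in the recent analysis [17] grow like powers of $1/h$. The dual of Problem 1.1 is a fourth order system. For planar fourth order obstacle problems, Park [13] proved a two-level rate that depends on the ratio of the mesh sizes. Linear programs of small treewidth can be solved in nearly linear sequential time [4], but the meshes considered here have large treewidth when $n\ge2$. We know of no published polylogarithmic bound on parallel time for elliptic systems with general convex constraints.

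The proof has two parts. First, nested partitions of unity with local polynomials, as in [12], replace the Sobolev norm by an energy on a tree. Second, the value functions of subtrees are approximated by convex combinations of computed solutions, in the tradition of [3, 14]. Each computed solution indicates where further ones are needed, which leads to a recursion. The main point is that a bounded number of nested refinements suffices. The reason is that a polynomial changes its dominant Taylor coefficient only boundedly often as one zooms in on a point. This idea is adapted from the induction on labels in the theory of smooth selection [5, 6].

The result is a complexity theorem. The exponent obtained grows factorially with $m(n+1)$, and we claim no practical efficiency.

Section 2 puts the optimality system into a general form. Section 3 contains the reduction to a tree, and Section 4 the algorithm and its analysis. Section 5 gives further applications.

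Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$, and $|\cdot|_1$ is the $\ell^1$ norm. The symbol $\approx$ denotes two-sided bounds with constants independent of $h$. After scaling, $\Omega\subset[\frac14,\frac34]^n$, and we set $U=[0,1]^n$.

## 2. Optimality System

Let $\alpha>0$. Define $\Lambda_h,\Lambda_h^T:V_h\to V_h$ and $y_{d,h}\in V_h$ by
$$(\Lambda_hy,p)_h=a(y,p)=(y,\Lambda_h^Tp)_h,\qquad (y_{d,h},\phi)_h=(y_d,\phi).$$
The solution of Problem 1.2 is characterized by the state equation together with
$$\Lambda_h^Tp=y_{d,h}-y,\qquad u(x)=\operatorname{Proj}_K(p(x)/\alpha). \tag{2.1}$$
Put $j(p)=\max_{u\in K}(u\cdot p-\frac\alpha2|u|^2)$, so that $\nabla j(p)=\operatorname{Proj}_K(p/\alpha)$. Eliminating $y$ and $u$ shows that the adjoint state minimizes
$$\Phi(p)=\tfrac12\|\Lambda_h^Tp-y_{d,h}\|_h^2+(f,p)+\sum_x\omega_x\,j(p(x)) \tag{2.2}$$
over $V_h$. One projection suffices to evaluate $j$, or its proximal map
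$$\operatorname{prox}_{tj}(p)=p-t\operatorname{Proj}_K\big(p/(\alpha+t)\big).$$

To describe the quadratic part, fix an integer $s\ge1$. Let $W$ be the space of $\mathbb R^m$-valued polynomials of degree less than $s$, and let $B_x$ be the ball of radius $h$ about $x$. For $v:X\to\mathbb R^m$ define
$$\|v\|_{s,h}^2=\inf\Big\{\|w\|_{H^s(U)}^2+h^{-2s}\sum_{x\in X}\|w-P_x\|_{L^2(B_x)}^2\Big\}. \tag{2.3}$$
The infimum is over $w\in H^s(U)^m$ and $P_x\in W$ with $P_x(x)=v(x)$.

**Lemma 2.1.** *For $p\in V_h$ we have $\|\Lambda_h^Tp\|_h\approx\|p\|_{2,h}$.*

*Proof.* For an element $T$, let $\hat T$ be a ball of radius $Ch$ containing $T$ and the balls $B_x$ of its vertices. Given $w\in H^2(U)^m$, there is an affine $P_T$ with
$$\|w-P_T\|_{L^2(\hat T)}+h|w-P_T|_{H^1(\hat T)}\le Ch^2|w|_{H^2(\hat T)}.$$

Let $w,P_x$ attain (2.3) up to a factor two. At a vertex $x$ of $T$ we have
$$|p(x)-P_T(x)|\le Ch^{-n/2}\|P_x-P_T\|_{L^2(B_x)}.$$
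The inverse inequality and summation over $T$ give $\|p-w\|_{H^1(\Omega_h)}\le Ch\|p\|_{2,h}$. For $\phi\in V_h$, integration by parts and the inverse inequality now yield
$$|a(\phi,p)|\le|a(\phi,w)|+|a(\phi,p-w)|\le C\|\phi\|\,\|p\|_{2,h}.$$
Since $\|\cdot\|_h\approx\|\cdot\|$ on $V_h$, this proves $\|\Lambda_h^Tp\|_h\le C\|p\|_{2,h}$.

Conversely, define $r\in V_h$ by $(r,\phi)=a(\phi,p)$, so that $\|r\|\le C\|\Lambda_h^Tp\|_h$. Then $p$ is the Galerkin approximation of $w=\Lambda^{-T}r$. Extend $w$ boundedly to $H^2(U)^m$, and take $P_x=p|_T$ for an element $T$ containing $x$. Comparison with $P_T$ gives
$$\|w-P_x\|_{L^2(B_x)}\le C\|w-p\|_{L^2(T)}+Ch^2|w|_{H^2(\hat T)}.$$
Hence $\|p\|_{2,h}\le C\|r\|$ by (1.1). □

The boundary condition can be imposed by the indicator function of $\{0\}$ at the boundary nodes. Thus (2.2) is the case $s=2$ of the following problem.

**Problem 2.2.** Let $X\subset[\frac14,\frac34]^n$ be a set whose points have mutual distance at least $h/C_0$. Minimize
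$$\Phi(v)=q(v)+\sum_{x\in X}\varphi_x(v(x)),\qquad v:X\to\mathbb R^m .$$
Here each $\varphi_x:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The function $q$ is differentiable, and whenever $\Phi(v)$ and $\Phi(v+e)$ are finite,
$$C_0^{-1}\|e\|_{s,h}^2\le q(v+e)-q(v)-q'(v)e\le C_0\|e\|_{s,h}^2 . \tag{2.4}$$

For this problem an evaluation of $\varphi_x$ or of $\operatorname{prox}_{t\varphi_x}$ counts as one operation. We assume that $q'$ can be evaluated with work $O(h^{-n})$ in parallel time $O(\log\frac1h)$, as is the case for (2.2).

## 3. Reduction to a Tree

Let $L$ be the integer with $2^{-L}\le h<2^{1-L}$, and put $\ell_k=2^{-k}$. We assume that $L$ exceeds a constant depending on $n,m,s,C_0$. This is the meaning of $h\le h_0$.

We bisect intervals with a thin overlap. The overlaps are staggered so that no point is covered too often.

**Lemma 3.1.** *There is a binary tree of closed intervals, with root $[0,1]$ and levels $0,\dots,L-1$, such that each interval is the union of its children. Intervals of level $k$ have length in $[\ell_k/2,2\ell_k]$, and each point lies in at most $k+1$ of them. Moreover there are functions $\psi_I\in C^s[0,1]$, with $\psi_I\ge0$ and $\psi_I=0$ outside $I$, such that*
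$$\psi_{[0,1]}=1,\qquad \psi_I=\psi_{I'}+\psi_{I''},\qquad |\psi_I^{(i)}|\le C(L^2/\ell_k)^i\quad(i\le s),$$
*where $k$ is the level of $I$ and $I',I''$ are its children.*

*Proof.* Suppose that level $k$ has been constructed, and number its intervals in the order of their left endpoints. By the length and multiplicity bounds, each interval contains at most $8L$ left endpoints. Hence two intervals that meet have different numbers modulo $8L$.

Put $b=\ell_k/(100L^2)$. In interval number $i$, choose the zone $[jb,(j+\frac12)b]$ with $j\equiv i\pmod{8L}$ that is nearest to the midpoint. These zones are pairwise disjoint. Let the children be the left and right parts of the interval, both including the zone. The multiplicity then increases by at most one. Each child has half the length of its parent, up to a relative error $1/(3L)$. Over $L$ levels this preserves the length bounds.

Finally, multiply $\psi_I$ by $\chi$ and by $1-\chi$, where $\chi$ is a fixed piecewise polynomial $C^s$ transition from $0$ to $1$, scaled to the zone. The derivative bound follows from the Leibniz rule, because the widths of the zones decrease geometrically. □

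The products of $n$ intervals of equal level form a tree of boxes $Q$. Let $\psi_Q$ be the corresponding product functions and $x_Q$ the centres. To each box $Q$ of level $L-1$ attach one child $(Q,x)$ for every $x\in X$ with $\psi_Q(x)>0$. This child has level $L$ and centre $x$.

We call the nodes of level $L$ *leaves*, and all boxes *inner nodes*. The resulting tree $\mathcal T$ has $O(L^nh^{-n})$ nodes. Using parallel sorting, it can be built in parallel time $L^{O(1)}$ with work $h^{-n}L^{O(1)}$.

For a node $Q$ of level $k$ define a Euclidean norm on $W$, with inner product $\langle\cdot,\cdot\rangle_Q$, by
$$[P]_Q^2=\sum_{|\beta|<s}\ell_k^{2|\beta|-2s+n}\,|\partial^\beta P(x_Q)|^2 .$$
Let $d=\dim W$. The algorithm of Section 4 uses only two properties of the tree.

**(T1)** Each node $Q$ has at most $C_1$ children $Q'$, and $[P]_{Q'}\le C_1[P]_Q$.

**(T2)** For each path $Q_0,Q_1,\dots$ from the root there are coordinates $P_1,\dots,P_d$ on $W$ and weights $\rho_j(k)>0$ with
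$$[P]_{Q_k}\approx|P|_{(k)}:=\max_j\rho_j(k)|P_j|,$$
such that $\rho_i(k)/\rho_j(k)$ is nondecreasing in $k$ whenever $i<j$.

For (T2), take the Taylor coefficients at the centre of the last node of the path, ordered by increasing degree. Their weights are $\ell_k^{|\beta|-s+n/2}$.

A *configuration* $g$ assigns a polynomial $g_Q\in W$ to each node. Write $\Delta g_Q=g_Q-g_{Q^-}$, where $Q^-$ is the parent, and $\Delta g_Q=g_Q$ at the root. Put
$$\|g\|_{\mathcal T}^2=\sum_Q[\Delta g_Q]_Q^2,\qquad (\Pi g)(x)=\sum_{Q}\psi_Q(x)\,g_{(Q,x)}(x).$$
The second sum runs over the leaves with centre $x$, and is a convex combination.

**Lemma 3.2.** *There is $c=c(n,s)$ such that the following hold.*

(a) *For every $v$ there is a configuration with $g_{(Q,x)}(x)=v(x)$ at all leaves and $\|g\|_{\mathcal T}\le CL^c\|v\|_{s,h}$.*

(b) *Every configuration satisfies $\|\Pi g\|_{s,h}\le CL^c\|g\|_{\mathcal T}$.*

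*Proof.* (a) Let $w,P_x$ be admissible in (2.3). For a box let $g_Q$ be the $L^2(Q)$ projection of $w$ onto $W$, and for a leaf put $g_{(Q,x)}=P_x$. On a box of level $k$ we have $[P]_Q\approx\ell_k^{-s}\|P\|_{L^2(Q)}$. The Bramble–Hilbert lemma therefore bounds $[\Delta g_Q]_Q$ by $C|w|_{H^s(Q^-)}$. At the root the bound is $C\|w\|_{L^2(U)}$. At a leaf with centre $x$ it is
$$Ch^{-s}\|w-P_x\|_{L^2(B_x)}+C|w|_{H^s(B(x,Ch))}.$$
Square and sum, using that each point lies in at most $L^{n+1}$ boxes.

(b) Since the functions $\psi_Q$ are nested,
$$w:=\sum_{Q\text{ of level }L-1}\psi_Qg_Q=\sum_{\text{boxes }Q}\psi_Q\,\Delta g_Q .$$
For $|\beta|\le s$ and a box of level $k$, Lemma 3.1 gives
$$|\partial^\beta(\psi_Q\Delta g_Q)|\le CL^{2s}\ell_k^{-n/2}[\Delta g_Q]_Q.$$
A ball of radius $h$ meets at most $CL^{n+1}$ boxes. A box of level $k$ meets at most $C(\ell_k/h)^n$ of the balls $B_x$. By the Cauchy–Schwarz inequality,
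$$\|w\|_{H^s(U)}^2+h^n\sum_x\sup_{B_x}|\nabla^sw|^2\le CL^{4s+n+1}\|g\|_{\mathcal T}^2 .$$
Let $P_x$ be the Taylor polynomial of $w$ at $x$ of degree $s-1$, plus the constant $\sum_Q\psi_Q(x)\Delta g_{(Q,x)}(x)$. Then $P_x(x)=(\Pi g)(x)$. By Jensen's inequality, the added constants contribute at most $C\|g\|_{\mathcal T}^2$ to (2.3). Taylor's theorem and the last display bound the rest. □

Given $v$ with $\Phi(v)<\infty$, define the convex leaf costs
$$E_{(Q,x)}(P)=\psi_Q(x)\Big(\varphi_x\big(v(x)+P(x)\big)-\varphi_x(v(x))+q'(v)_x\cdot P(x)\Big),$$
where $q'(v)_x$ is the partial derivative with respect to $v(x)$. The *tree problem at $v$* is to minimize
$$E(g)=\tfrac12\|g\|_{\mathcal T}^2+\sum_{\text{leaves }Q}E_Q(g_Q). \tag{3.1}$$

**Lemma 3.3.** *There is $\kappa=CL^{2c}\ge1$ such that, with $\mathcal E=\Phi(v)-\min\Phi$,*
$$\Phi\big(v+\kappa^{-1}\Pi g\big)\le\Phi(v)+\kappa^{-1}E(g)\quad\text{for all }g,\qquad -\kappa\mathcal E\le\min E\le-\frac{\mathcal E}{4\kappa}.$$

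*Proof.* Choose $\kappa$ so that $C_0\|\Pi g\|_{s,h}^2\le\frac\kappa2\|g\|_{\mathcal T}^2$. The first inequality then follows from (2.4) and the convexity of the $\varphi_x$. It implies $\min E\ge-\kappa\mathcal E$.

Let $v+e$ minimize $\Phi$. By (2.4) and optimality, $\|e\|_{s,h}^2\le C_0\mathcal E$. Lift $e$ to a configuration $g$ by Lemma 3.2(a). After enlarging $\kappa$, we have $\frac12\|g\|_{\mathcal T}^2\le\kappa\mathcal E$. By (2.4), the leaf costs of $g$ sum to at most $-\mathcal E$. Hence $E(tg)\le-t\mathcal E+t^2\kappa\mathcal E$ for $0\le t\le1$. Take $t=1/(2\kappa)$. □

## 4. Multilevel Algorithm

We now solve (3.1). Let $\mathcal T_Q$ be the subtree with root $Q$. For a configuration on $\mathcal T_Q$ define its cost recursively, starting from the leaf costs, by
$$E_Q(g)=\sum_{Q'\text{ child of }Q}\Big(\tfrac12[g_{Q'}-g_Q]_{Q'}^2+E_{Q'}(g)\Big).$$

Each inner node keeps a finite *library* $\mathcal G_Q$ of configurations on $\mathcal T_Q$. During a cycle, libraries only grow. At a leaf, $\mathcal G_Q$ denotes the whole domain of $E_Q$.

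For an inner node $Q$ and $z\in W$, the *extension* $\operatorname{Ext}_Q(z)$ is the following configuration. Its value at $Q$ is $z$. On the subtree of each child $Q'$ it is a convex combination $\sum\theta_i\xi^i$ of elements of $\mathcal G_{Q'}$ that minimizes
$$\sum_i\theta_iE_{Q'}(\xi^i)+\tfrac12\Big[\sum_i\theta_i\xi^i_{Q'}-z\Big]_{Q'}^2 . \tag{4.1}$$

If $Q'$ is a leaf, this takes one proximal map. Otherwise some minimizer uses at most $d+1$ elements, with affinely independent values at $Q'$. Indeed, once the barycentre is fixed, (4.1) is a linear program with $d+1$ equations. A minimizer is therefore found by solving one small linear system for each such subset and keeping the best feasible result.

A cycle receives a configuration $g^0$ and a number $\delta_0>0$ with $E(g^0)-\min E\le\delta_0^2$. Define
$$R(0)=1,\qquad R(d)=1+d\big(R(d-1)+1\big),$$
and set
$$R=R(d),\qquad\sigma=L^{-3},\qquad\Gamma_a=L^{7(R+1-a)}\quad(0\le a\le R).$$

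Let $\mathcal N_Q\subset W$ be a finite set with the following property: if $L^{-L}\delta_0\le\delta\le L^L\delta_0$ and $[P]_Q\le\Gamma_0\delta$, then $P$ is within distance $\sigma\delta$ of $\mathcal N_Q$. A union of grids over dyadic values of $\delta$ gives $|\mathcal N_Q|\le CL^2(\Gamma_0/\sigma)^d$.

For a list $G=(g^0,\dots,g^r)$ of configurations, $r\le R$, define the sample set
$$S_Q(G)=\Big\{\sum_b\pi_bg^b_Q+P:\ \pi\in\tfrac{\sigma^2}{2R}\mathbb Z^{r+1},\ \sum_b\pi_b=1,\ |\pi|_1\le7,\ P\in\mathcal N_Q\Big\}.$$
It has $L^{O(1)}$ elements.

---

**Algorithm 1** Multilevel Cycle

*Procedure* $\operatorname{Build}(Q,G)$, with $G=(g^0,\dots,g^r)$. If $Q$ is a leaf, do nothing. Otherwise:

1. Add the restrictions of $g^0,\dots,g^r$ to $\mathcal G_Q$. Call $\operatorname{Build}(Q',G)$ for all children $Q'$ in parallel.
2. For all $z\in S_Q(G)$ in parallel:
   - (a) Compute $g'=\operatorname{Ext}_Q(z)$.
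   - (b) If $r<R$, call $\operatorname{Build}(Q',(G,g'))$ for all children $Q'$ in parallel.
   - (c) Compute $g''=\operatorname{Ext}_Q(z)$ from the enlarged libraries, and add $g''$ to $\mathcal G_Q$.

*Cycle.* Start with empty libraries at the inner nodes and call $\operatorname{Build}(\text{root},(g^0))$. Return the convex combination that minimizes (4.1) for $Q'=\text{root}$ and $z=0$.

---

The order of the steps implies, by induction over the calls:

**(O)** When $\operatorname{Build}(Q,G)$ starts, $\operatorname{Build}(Q,H)$ has been completed for every proper nonempty initial segment $H$ of $G$.

The following lemma is the reason why lists of bounded length suffice. It concerns slowly varying vectors, each of which starts small and then stays away from small combinations of its predecessors.

**Lemma 4.1.** *Let $|\cdot|_{(k)}$ be norms on $\mathbb R^d$ as in (T2), and let $R=R(d)$, $A,\Gamma\ge1$ and $0<\gamma\le1$. Let $0\le k_1<\dots<k_R<k_*\le L$ be integers, and let $\delta_k>0$. Let $\Theta_a\ge\Gamma\Theta_{a+1}$ for $a<R$, and $\Theta_R\ge\Gamma$. Suppose that vectors $e_a(k)\in\mathbb R^d$, $k_a\le k\le k_*$, satisfy*

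(i) $|e_a(k_a)|_{(k_a)}\le A\Theta_a\delta_{k_a}$,

*and, for $k_a<k\le k_*$,*

(ii) $|e_a(k)-e_a(k-1)|_{(k)}\le A\delta_k$,

(iii) $\big|e_a(k)+\sum_{b<a}c_be_b(k)\big|_{(k)}\ge\Theta_a\delta_k/A$ *whenever all $|c_b|\le\gamma$.*

*Then $\Gamma\le C(d)A^2L/\gamma$.*

*Proof.* We use induction on $d$. For $d=0$, condition (iii) cannot hold. Let $d\ge1$. We may assume that $\omega:=A^2/\Gamma\le\gamma/(12RL)$. Write $x=e_1$, and let $\Delta$ denote backward differences. For $k_1<k\le k_*$,
$$|x(k)|_{(k)}\ge\Theta_1\delta_k/A,\qquad|\Delta x(k)|_{(k)}\le\omega|x(k)|_{(k)}. \tag{4.2}$$

We claim that $(k_1,k_*]$ splits into at most $d$ intervals, on each of which one fixed coordinate $j$ satisfies
$$\rho_j(k)|x_j(k)|\ge\tfrac14|x(k)|_{(k)}. \tag{4.3}$$
Start an interval with a coordinate $j$ that attains the norm, and continue as long as (4.3) holds. For $i>j$ put
$$r_i(k)=\frac{\rho_i(k)|x_i(k)|}{\rho_j(k)|x_j(k)|}.$$
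Initially $r_i\le1$. Since $\rho_i/\rho_j$ is nonincreasing, (4.2) and (4.3) give
$$r_i(k)\le(1+4\omega)r_i(k-1)+4\omega.$$
Thus $r_i\le2$ throughout the interval.

Suppose that at the first time $k$ after the interval, the norm is attained at some $i>j$. Then
$$\rho_j(k)|x_j(k)|\ge\tfrac12\rho_i(k)|x_i(k-1)|-\omega|x(k)|_{(k)}\ge\big(\tfrac{1-\omega}2-\omega\big)|x(k)|_{(k)}.$$
So (4.3) still holds, a contradiction. The next interval therefore starts with a smaller coordinate, and the claim follows.

One of these intervals contains $R(d-1)+1$ of the times $k_2,\dots,k_R$. Use the last of them as a new final time, and retain the $R(d-1)$ sequences belonging to the others. With $j$ the coordinate of this interval, set
$$t_a(k)=e_{a,j}(k)/x_j(k),\qquad\tilde e_a(k)=e_a(k)-t_a(k)x(k).$$
The $j$-th coordinate of $\tilde e_a$ vanishes. By (i), (4.2) and (4.3),
$$|t_a(k_a)|\le4\omega,\qquad|\tilde e_a(k_a)|_{(k_a)}\le5A\Theta_a\delta_{k_a}.$$
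Moreover,
$$x_j(k)\,\Delta t_a(k)=\Delta e_{a,j}(k)-t_a(k-1)\Delta x_j(k).$$
As long as $|t_a(k-1)|\le1$, this gives $|\Delta t_a(k)|\,|x(k)|_{(k)}\le8A\delta_k$, and hence $|\Delta t_a(k)|\le8\omega$. Consequently $|t_a|\le12\omega L\le\gamma/R$ throughout, and
$$|\Delta\tilde e_a(k)|_{(k)}=\big|\Delta e_a(k)-t_a(k-1)\Delta x(k)-\Delta t_a(k)\,x(k)\big|_{(k)}\le10A\delta_k .$$

Finally, if all $|c_b|\le\gamma$, then $\tilde e_a+\sum c_b\tilde e_b=e_a+\sum c_be_b+c\,e_1$ with $|c|\le\gamma$. So (iii) is inherited. The retained sequences satisfy the hypotheses in dimension $d-1$, with $10A$ in place of $A$. □

For the analysis we move the minimizer $g^*$ of (3.1) to the origin. Put
$$D_Q(g)=E_Q(g)-E_Q(g^*)+\langle\Delta g_Q^*,\,g_Q-g_Q^*\rangle_Q .$$
At a leaf, optimality says that $D_Q\ge0$. At an inner node it says that $\langle\Delta g^*_Q,\cdot\rangle_Q=\sum_{Q'}\langle\Delta g^*_{Q'},\cdot\rangle_{Q'}$.

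From now until Theorem 4.4, we write $g$ for $g-g^*$. Expanding the squares gives
$$D_Q(g)=\sum_{Q'}\Big(\tfrac12[g_{Q'}-g_Q]_{Q'}^2+D_{Q'}(g)\Big),\qquad E(g)-\min E=\tfrac12[g_{\rm root}]^2_{\rm root}+D_{\rm root}(g). \tag{4.4}$$
Each $D_Q$ is convex and nonnegative, and $D_Q(0)=0$.

In the new variables, (4.1) keeps its form with $D_{Q'}$ in place of $E_{Q'}$, up to a term depending only on $z$. The sets $S_Q(G)$ also keep their form, because $\sum\pi_b=1$. The algorithm can therefore be analysed in these variables.

Let $M_k=2(1+1/L)^k\le6$. A *state* is a triple $(Q,G,\delta)$, with $Q$ of level $k$ and $G=(g^0,\dots,g^r)$, $r\le R$, that satisfies two conditions. First, $\sum_bD_Q(g^b)\le\delta^2$. Second, there are $a\le r$ and $c\in\mathbb R^{a+1}$ with
$$\sum_{b\le a}c_b=1,\qquad|c|_1\le M_k,\qquad\Big[\sum_{b\le a}c_bg^b_Q\Big]_Q\le\Gamma_a\delta . \tag{4.5}$$
Thus the unknown optimal value at $Q$ is close to the affine hull of the first $a+1$ entries. The least such $a$ is the *index* of the state.

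A state $(Q',G',\delta')$ is a *successor* of a state $(Q,G,\delta)$ of index $a$ if

- $Q'$ is a child of $Q$ and $\delta/L\le\delta'\le L\delta$;
- $G'$ is $(g^0,\dots,g^a)$, possibly followed by one configuration $g'$ on $\mathcal T_Q$ with $D_Q(g')\le\delta^2$.

By (4.4), every entry $g$ of $G'$ then satisfies
$$[g_{Q'}-g_Q]_{Q'}\le\sqrt2\,\delta . \tag{4.6}$$
The triple $(\text{root},(g^0),\delta_0)$ is a state of index $0$. We call it and its iterated successors *reachable*.

**Lemma 4.2.** *Every reachable state has index less than $R$.*

*Proof.* Along a chain of successors $(Q_k,G_k,\delta_k)$, the index increases by at most one per step. Suppose that it first equals $R$ at level $k_*$. For $0\le a<R$, let $k_a$ be the last earlier level at which the index is at most $a$. The index at $k_a$ is exactly $a$, and $k_0<\dots<k_{R-1}<k_*$. The entries $g^0,\dots,g^a$ do not change on $[k_a,k_*]$.

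Let $c$ satisfy (4.5) at level $k_a$, and put $e_a(k)=\sum_{b\le a}c_bg^b_{Q_k}$. In the coordinates of (T2), conditions (i) and (ii) of Lemma 4.1 hold with $\Theta_a=\Gamma_a$ and $A=CL$, by (4.5) and (4.6).

Let $k>k_a$ and $|t_b|\le\sigma$. Then
$$\Big(e_a(k)+\sum_{b<a}t_be_b(k)\Big)\Big/\Big(1+\sum_{b<a}t_b\Big)$$
is an affine combination of $g^0_{Q_k},\dots,g^a_{Q_k}$. Its coefficients have $\ell^1$ norm at most $M_{k-1}(1+R\sigma)/(1-R\sigma)\le M_k$. The index at level $k$ exceeds $a$, so this combination has norm greater than $\Gamma_a\delta_k$. This gives (iii) with $\gamma=\sigma$.

Lemma 4.1 with $\Gamma=L^7$ now yields $L^7\le CL^6$, which is false for large $L$. □

The libraries need not reproduce the optimal value at a node. We show that they reproduce its mixtures with small positive amounts of the listed configurations. Define
$$\eta_L=\sigma,\qquad\eta_k=(1+2/L)\eta_{k+1}+2\sigma,$$
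so that $\eta_k\le CL^{-2}$ for all $k$.

**Proposition 4.3.** *Let $(Q,G,\delta)$ be a reachable state of level $k$, and suppose that $\operatorname{Build}(Q,G)$ has been completed. Let*
$$3\sigma^2(L-k)\le\lambda_b\le\sigma\qquad(0\le b\le r). \tag{4.7}$$
*Then there is a convex combination of elements $\xi^i\in\mathcal G_Q$ with*
$$\Big[\sum_i\theta_i\xi^i_Q-\sum_b\lambda_bg^b_Q\Big]_Q\le\sigma\delta,\qquad\sum_i\theta_iD_Q(\xi^i)\le\eta_k\delta^2 .$$

*Proof.* Note that $|\lambda|_1\le(R+1)\sigma\le\frac13$. At a leaf, take the single element $\sum\lambda_bg^b_Q$. By convexity its cost is at most $\sigma\delta^2$.

Let $k<L$, and assume the assertion for level $k+1$. Let $a<R$ be the index, let $c$ satisfy (4.5), and put $H=(g^0,\dots,g^a)$. By (O), $\operatorname{Build}(Q,H)$ has been completed. We follow one sample point through that call.

*Step 1: choice of the sample point.* We choose weights
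$$\lambda'_b=\lambda_b-\sigma^2+\zeta_b\quad(b\le a),\qquad\sum_b\zeta_b=0,\quad|\zeta_b|\le\sigma^2/2,$$
such that $\pi=\lambda'+(1-|\lambda'|_1)c$ lies in $\frac{\sigma^2}{2R}\mathbb Z^{a+1}$. These weights are positive, so $|\lambda'|_1$ does not depend on $\zeta$ and $\sum\pi_b=1$. It therefore suffices to round $\pi_1,\dots,\pi_a$ and to compensate in $\pi_0$. Also $|\pi|_1\le7$.

Put $\tau=\sum_{b\le a}\lambda'_bg^b_Q$. By (4.5), $\tau$ is within distance $\Gamma_a\delta$ of $\sum\pi_bg^b_Q$. Reachability gives $L^{-L}\le\delta/\delta_0\le L^L$. Hence there is $z\in S_Q(H)$ with
$$[z-\tau]_Q\le\sigma\delta . \tag{4.8}$$

*Step 2: an estimate for extensions.* Suppose that each child has a successor $(Q',G',\delta_{Q'})$ with $\delta_{Q'}\le(C_1+9)\delta$, and that $\operatorname{Build}(Q',G')$ has been completed. Write $\tilde g^b$ for the entries of $G'$. Suppose that weights $\mu_b$ satisfy (4.7) at level $k+1$, and that $[z-\sum\mu_b\tilde g^b_Q]_Q\le\sigma\delta$.

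By induction, each child has a convex combination of average cost at most $\eta_{k+1}\delta_{Q'}^2$. By (4.6) and (T1), its value at $Q'$ differs from $z$, in the norm of $Q'$, by at most
$$\sigma\delta_{Q'}+\sqrt2\,|\mu|_1\delta+C_1\sigma\delta\le C\sigma\delta .$$
Using these combinations as competitors in (4.1), and then convexity, we obtain
$$D_Q\big(\operatorname{Ext}_Q(z)\big)\le\eta_{k+1}\sum_{Q'}\delta_{Q'}^2+C\sigma^2\delta^2 . \tag{4.9}$$

*Step 3: the first extension.* Take $G'=H$, $\delta_{Q'}=(C_1+9)\delta$ and $\mu=\lambda'$. These triples are states, since
$$\Big[\sum c_bg^b_{Q'}\Big]_{Q'}\le C_1\Gamma_a\delta+6\sqrt2\,\delta\le\Gamma_a\delta_{Q'}.$$
They are successors, and the required calls were completed in line 1. By (4.9), the configuration $g'$ of line 2(a) satisfies
$$D_Q(g')\le CL^{-2}\delta^2\le\delta^2/L .$$
This estimate loses a constant factor against $\eta_{k+1}$, so it cannot be iterated over the levels. The second extension removes the loss.

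*Step 4: the second extension.* Take $G'=(H,g')$ and
$$\delta_{Q'}^2=\sum_{b\le a}D_{Q'}(g^b)+D_{Q'}(g')+\delta^2/L^2 .$$
By (4.4), $\sum_{Q'}\delta_{Q'}^2\le(1+2/L)\delta^2$. In particular $\delta/L\le\delta_{Q'}\le2\delta$.

The affine combination $(g'-\sum\lambda'_bg^b)/(1-|\lambda'|_1)$ has coefficients of $\ell^1$ norm at most $2$. By (4.8), its value at $Q$ has norm at most $2\sigma\delta$. By (4.4) and (T1), its value at $Q'$ has norm at most
$$2C_1\sigma\delta+2\sqrt2\,\delta\le3L\delta_{Q'}\le\Gamma_{a+1}\delta_{Q'}.$$
Thus $(Q',G',\delta_{Q'})$ is a successor. Since $a<R$, the required calls were completed in line 2(b).

Use the weights $\mu=((1-\sigma)\lambda',\sigma)$. The old weights have decreased by at most $3\sigma^2$, so (4.7) holds at level $k+1$. The corresponding value at $Q$ is $(1-\sigma)\tau+\sigma z$, which is within $\sigma\delta$ of $z$. By (4.9), the element $g''\in\mathcal G_Q$ of line 2(c) satisfies
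$$D_Q(g'')\le\big((1+2/L)\eta_{k+1}+\sigma\big)\delta^2 .$$

*Step 5: restoring the weights.* Set $\lambda'_b=0$ for $b>a$, so that $0\le\lambda'_b\le\lambda_b$ for all $b$. Give $g''$ and the library elements $g^b$ the weights
$$\theta=\frac{1-|\lambda|_1}{1-|\lambda'|_1}\in(0,1],\qquad\theta_b=\lambda_b-\theta\lambda'_b\in[0,\sigma].$$
These weights sum to one. The value of the combination at $Q$ is $\sum\lambda_bg^b_Q+\theta(z-\tau)$, so (4.8) gives the first assertion. Its average cost is at most $D_Q(g'')+\sigma\delta^2\le\eta_k\delta^2$. □

**Theorem 4.4.** *If $E(g^0)-\min E\le\delta_0^2$, then Algorithm 1 returns $g$ with $E(g)-\min E\le\delta_0^2/4$. It takes parallel time $CL^{c'}$ and work $CL^{c'}|\mathcal T|$, where $c'$ depends only on $d$.*

*Proof.* Apply Proposition 4.3 at the root with $\lambda_0=\sigma$. The resulting combination has a root value of norm at most $(1+\sqrt2)\sigma\delta_0$. By (4.4), the returned configuration satisfies
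$$E(g)-\min E\le(3\sigma^2+\eta_0)\delta_0^2\le\delta_0^2/4 .$$

Let $S=L^{O(1)}$ bound the sizes of the sample sets. A call at $Q$ with $r$ appended entries is determined by $r$ ancestors and one sample point at each of them. So there are at most $(R+1)(LS)^R$ calls at $Q$, and each finite library has $L^{O(1)}$ elements.

An extension at $Q$, including its costs on all subtrees, takes work $L^{O(1)}|\mathcal T_Q|$ and parallel time $L^{O(1)}$. Since $\sum_Q|\mathcal T_Q|\le(L+1)|\mathcal T|$, the work bound follows.

Let $t(k,r)$ be the number of consecutive rounds of extensions in a call at level $k$. Then
$$t(k,r)\le t(k+1,r)+t(k+1,r+1)+2,\qquad t(L,r)=t(k,R+1)=0 .$$
Hence $t(0,0)\le CL^{R+1}$. □

We now return to Problem 2.2.

---

**Algorithm 2** Outer Iteration

1. Choose $v^0$ and a finite $\mathcal E_0>0$ with $\Phi(v^0)-\min\Phi\le\mathcal E_0$. Set $i=0$.
2. Form the tree problem at $v^i$. Start from $g=0$ and $\delta_0^2=\kappa\mathcal E_i$.
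3. Apply Algorithm 1 repeatedly, halving $\delta_0$ after each cycle, until $\delta_0^2\le\mathcal E_i/(8\kappa)$.
4. Set $v^{i+1}=v^i+\kappa^{-1}\Pi g$ and $\mathcal E_{i+1}=(1-\frac1{8\kappa^2})\mathcal E_i$. Increase $i$ and return to 2.

---

**Theorem 4.5.** *Consider Problem 2.2 in the cost model stated there, with $h\le h_0$ and $0<\varepsilon\le\frac12$. Algorithm 2 reaches $\Phi(v^i)-\min\Phi\le\varepsilon\mathcal E_0$ in*
$$\text{parallel time }\ C\log^\nu\tfrac1h\,\log\tfrac1\varepsilon\qquad\text{and work }\ Ch^{-n}\log^\nu\tfrac1h\,\log\tfrac1\varepsilon .$$
*The exponent $\nu$ depends only on $n,m,s$, and $C,h_0$ depend only on $n,m,s,C_0$. None of them depends on the functions $\varphi_x$.*

*Proof.* Suppose that $\mathcal E=\Phi(v^i)-\min\Phi\le\mathcal E_i$. Since $E(0)=0$, Lemma 3.3 shows that the initial value of $\delta_0$ is valid. By Theorem 4.4, $O(\log(2\kappa))$ cycles give $E(g)\le\min E+\mathcal E_i/(8\kappa)$. By Lemma 3.3 again,
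$$\Phi(v^{i+1})-\min\Phi\le\Big(1-\frac1{4\kappa^2}\Big)\mathcal E+\frac{\mathcal E_i}{8\kappa^2}\le\mathcal E_{i+1}.$$
Thus $\lceil8\kappa^2\log\frac1\varepsilon\rceil$ outer steps suffice. □

*Proof of Theorem 1.3.* Replace $\alpha$ by $\max(\alpha,\varepsilon)$. This changes $J_h$ by at most $C\varepsilon$ on admissible controls.

Apply Theorem 4.5 to (2.2), starting from $p=0$. Coercivity gives $\|p\|_h\le C\|\Lambda_h^Tp\|_h$. Also $j(0)\le0$ and $j(p)\ge-C(1+|p|)$. We may therefore take $\mathcal E_0=C$.

Compute $p$ with $\Phi(p)-\min\Phi\le\varepsilon^4$, and define $u$ by (2.1). With $p^*,u^*$ the exact discrete solution,
$$\|u-u^*\|_h\le\varepsilon^{-1}\|p-p^*\|_h\le C\varepsilon .$$
On admissible controls, $J_h$ is Lipschitz continuous uniformly in $h$ and $\alpha$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the first assertion.

For the second assertion we use the original $\alpha$. By taking adjoints, the $L^2$ error estimate in (1.1) holds for the state equation as well. For piecewise linear $v$ and $\phi\in V_h$, mass lumping satisfies
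$$|(v,\phi)_h-(v,\phi)|\le Ch\|v\|\,\|\nabla\phi\|,\qquad\|v\|_{L^2(\Omega_h)}\le\|v\|_h .$$
The interpolant of a nodal control takes values in $K$ by convexity, and these estimates give $J(u)\le J_h(u)+Ch$.

Conversely, let $\bar u$ solve Problem 1.1, and let $\bar u_h(x)\in K$ be its average against the hat function at $x$. Then $(\bar u_h,\phi)_h=(\bar u,\phi)$ on $V_h$, and $\|\bar u_h\|_h\le\|\bar u\|$. Hence $\min J_h\le J_h(\bar u_h)\le\min J+Ch$. □

## 5. Generalization

Theorem 4.5 makes no assumption on the nodal terms beyond those in Problem 2.2. We record three further consequences, all in the same cost model.

**5.1. Control subdomains and nonsmooth control costs.** In Problem 1.2, the constraint and the control cost may be replaced by $\sum_x\omega_xc_x(u(x))$, with any proper, convex, lower semicontinuous functions $c_x$. In (2.2), $j$ then becomes the conjugate $c_x^*$. Theorem 4.5 applies to this dual problem if $c_x^*$ and its proximal map can be evaluated. If each $c_x$ is $\alpha$-strongly convex with $\alpha>0$, the control $u(x)=\nabla c_x^*(p(x))$ satisfies
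$$\|u-u^*\|_h\le C\alpha^{-1}\big(\Phi(p)-\min\Phi\big)^{1/2}.$$
This covers sparsity terms, as well as the control subdomains and translated ellipsoids of [11]. For an ellipsoid, the projection counted as one operation amounts to solving a scalar equation of the kind derived in [11, Section 4.3].

**5.2. State constraints.** Let $\alpha>0$ and let the control $u\in V_h$ be unconstrained. Require $y(x)\in K_x$ at the interior nodes, with nonempty closed convex sets $K_x$. Assume (1.1) for $\Lambda$ in place of $\Lambda^T$, and define $f_h\in V_h$ by $(f_h,\phi)_h=(f,\phi)$.

After division by $\alpha$, the problem for $y$ has, up to a constant,
$$q(y)=\tfrac12\|\Lambda_hy-f_h\|_h^2,\qquad\varphi_x(z)=\frac{\omega_x}{2\alpha}|z-y_{d,h}(x)|^2+I_{K_x}(z),$$
where $I_{K_x}$ is the indicator function. Lemma 2.1, applied to $\Lambda$, gives (2.4) with a constant independent of $\alpha$. The rate in Theorem 4.5 is therefore uniform in $\alpha$ here too. Simultaneous control and state constraints are not covered.

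**5.3. Second order systems with contact conditions.** Let $\Omega=\Omega_h$ be a Lipschitz polyhedron. For piecewise linear $v$ we have $\|v\|_{1,h}\approx\|v\|_{H^1(\Omega)}$. To bound (2.3), take for $w$ an $H^1$ extension of $v$ and use the Poincaré inequality. The reverse bound follows as in the first part of Lemma 2.1, with constant $P_T$.

Theorem 4.5 with $s=1$ therefore applies to bounded, symmetric, coercive second order systems with convex nodal terms. This includes three-dimensional linear elasticity, clamped on part of the boundary, with nodal Signorini conditions and given (Tresca) friction.

## References

[1] L. Badea, *Global convergence rate of a standard multigrid method for variational inequalities*, IMA J. Numer. Anal. 34 (2014), pp. 197–216.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, third edition, Springer, 2008.

[3] G. B. Dantzig and P. Wolfe, *Decomposition principle for linear programs*, Oper. Res. 8 (1960), pp. 101–111.

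[4] S. Dong, Y. T. Lee and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, Proc. STOC 2021.

[5] C. Fefferman and B. Guillén Pegueroles, *Efficient algorithms for approximate smooth selection*, arXiv:1905.04156.

[6] C. Fefferman, A. Israel and G. K. Luli, *Finiteness principles for smooth selection*, arXiv:1511.04804.

[7] C. Gräser and R. Kornhuber, *Multigrid methods for obstacle problems*, J. Comput. Math. 27 (2009), pp. 1–44.

[8] M. Hintermüller, K. Ito and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. 13 (2003), pp. 865–888.

[9] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program. 101 (2004), pp. 151–184.

[10] M. Hinze and M. Vierling, *Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in PDE constrained optimization with control constraints*, arXiv:0912.0488.

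[11] K. Kunisch and X. Lu, *Optimal control for an elliptic system with pointwise nonlinear control constraints*, RICAM Report 2010-03.

[12] J. M. Melenk and I. Babuška, *The partition of unity finite element method: basic theory and applications*, Comput. Methods Appl. Mech. Engrg. 139 (1996), pp. 289–314.

[13] J. Park, *Additive Schwarz methods for fourth-order variational inequalities*, arXiv:2301.07260.

[14] M. V. F. Pereira and L. M. V. G. Pinto, *Multi-stage stochastic optimization applied to energy planning*, Math. Program. 52 (1991), pp. 359–375.

[15] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math. 93 (2003), pp. 755–786.

[16] D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612.

[17] *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.
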